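\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Bp}{\mathcal{B}_{0}^{\perp}}
\newcommand{\PET}{\mathrm{PET}}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}

\title{A short proof of the first order correction formula\\
in projection based embedding theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection based embedding theory (PET) approximates the density matrix of a
discretized Hamiltonian by freezing a set of ``bath'' orbitals and solving only
for the remaining ``system'' orbitals. When a gap separates the bath and system
levels from the unoccupied levels above them, Lin and Zepeda-N\'u\~nez showed
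that, to first order in the terms neglected by PET, only the bath orbitals need
to be corrected, each by solving one linear equation. We give a half-page proof
of this result under the same assumption. The proof applies the scalar
factorization $g(x)-g(\lambda)=g_\lambda(x)(x-\lambda)$ to one orbital at a
time. This single identity gives the existence of the first order expansion, the
vanishing of its diagonal blocks, and the linear equations. Apart from
elementary calculus, only the spectral theorem for Hermitian matrices is used.
\end{abstract}

\section{Introduction}

In many electronic structure calculations, the molecule of interest differs only
locally from a reference molecule that has already been solved. Embedding
methods try to reuse the reference solution away from the modified region. The
projection based embedding theory (PET) of Manby, Stella, Goodpaster and
Miller~\cite{Manby} does so by keeping some of the reference orbitals fixed.

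In discretized Kohn-Sham density functional theory~\cite{KohnSham}, each
self-consistent iteration asks for the density matrix of a Hermitian matrix
$H\in\CC^{N\times N}$, that is, the spectral projector belonging to its $N_e$
lowest eigenvalues. PET replaces this projector by
\begin{equation}
  P^{\PET}=P_{0,b}+P_s,\qquad P_{0,b}P_s=0,
\end{equation}
where the bath projector $P_{0,b}$ comes from a reference matrix $H_0$, and only
the system projector $P_s$ is computed from $H$.

Lin and Zepeda-N\'u\~nez~\cite{LZ} analyzed PET in the language of linear
algebra. Their main result, \cite[Proposition~7]{LZ}, identifies the first order
correction to $P^{\PET}$, provided that the bath and system levels lie strictly
below the unoccupied ones. The system orbitals receive no correction, and the
correction to each bath orbital solves an equation of Sternheimer
type~\cite{Baroni}. Our purpose is to give a simpler proof of this result.

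\medskip
\noindent\textbf{Related works:}

The key observation of~\cite{LZ}, which we keep, is that $P^{\PET}$ is the exact
density matrix of a block diagonal Hamiltonian. One then has to differentiate a
spectral projector, and there are three standard ways to do it. The first uses a
contour integral of the resolvent~\cite{Kato}. It is the one followed
in~\cite{LZ}, and a compact version appears in the proof of
\cite[Theorem~3.4]{CKL}. The second is McWeeny's density matrix perturbation
theory~\cite{McWeeny,TDB}, which inserts a power series into the equations
$P^2=P$ and $HP=PH$. The third is the Daleckii-Krein formula for the derivative
of a matrix function~\cite{DK}, \cite[Section~V.3]{Bhatia}.

Our argument is closest to the third. The identity~\eqref{eq:identity} on which
it rests is the divided difference formula of Birman and Solomyak~\cite{BS},
evaluated on a single eigenvector, where it has a one-line proof. Iterating
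divided differences to control a remainder is standard in the theory of multiple
operator integrals~\cite{Peller}. Rei\ss{} and Wahl~\cite{RW} have also derived
linear expansions of spectral projectors by algebraic means, in the setting of
principal component analysis.

\medskip
\noindent\textbf{Contribution:}

We prove \cite[Proposition~7]{LZ} under its original hypotheses, without quoting
any result from perturbation theory. Neither the formula nor the divided
difference identity is new. The simplification comes from using the identity
one orbital at a time, directly on the step function that defines the density
matrix. The divided difference of this function is then precisely the solution
operator of the Sternheimer equation, and a second use of the same identity
bounds the remainder. For completeness, we also give brief proofs of the
variational characterization and the consistency of PET
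\cite[Propositions~1, 2 and~4]{LZ}, under the corresponding gap conditions. The
main proof does not depend on them.

\medskip
\noindent\textbf{Organization:}

Section~\ref{sec:linear} defines PET and fixes the notation.
Section~\ref{sec:perturb} treats consistency, proves the correction formula, and
compares the proof with the earlier ones. Section~\ref{sec:conclusion}
concludes.

\section{PET for linear problems}\label{sec:linear}

We mostly follow the notation of~\cite{LZ}. All projectors are orthogonal, and
$\|\cdot\|$ is the Euclidean norm or the induced operator norm. If
$M=\sum_j m_ju_ju_j^*$ is a spectral decomposition of a Hermitian matrix and
$g:\RR\to\RR$ is any function, we put $g(M)=\sum_j g(m_j)u_ju_j^*$. This
substitution respects sums and products, and $\|g(M)\|\le\sup|g|$.

Let $H,H_0\in\CC^{N\times N}$ be Hermitian. Suppose that $H_0$ has a gap above
its $N_e^0$ lowest eigenvalues, and write the corresponding spectral projector
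as a sum $P_0=P_{0,b}+P_{0,s}$ of projectors with orthogonal ranges. Let
$\mathcal{B}_0=\Ran P_{0,b}$ have dimension $N_b$, and set $N_s=N_e-N_b$. The
\emph{bath orbitals} $\psi_{i;0,b}$ are an orthonormal basis of
$\mathcal{B}_0$. We collect them in a matrix $\Psi_{0,b}$ and choose them so
that
\begin{equation}
  \Psi_{0,b}^*H_0\Psi_{0,b}=\Lambda_{0,b}
  =\operatorname{diag}(\lambda_{1;0,b},\ldots,\lambda_{N_b;0,b}).
\end{equation}
They need not be eigenvectors of $H_0$ or of $H$.

Let $H\vert_{\Bp}$ denote the operator $(I-P_{0,b})H$ acting on $\Bp$. It is
Hermitian, with orthonormal eigenvectors $\hat\psi_j$ and eigenvalues
$\hat\lambda_1\le\cdots\le\hat\lambda_{N-N_b}$. The first $N_s$ eigenpairs form
$(\Psi_s,\Lambda_s)$ and the others form $(\Psi_u,\Lambda_u)$. The columns of
$\Psi_s$ and $\Psi_u$ are the \emph{system} and \emph{unoccupied orbitals}. Set
\begin{equation}
  P_s=\Psi_s\Psi_s^*,\qquad P^{\PET}=P_{0,b}+P_s,\qquad
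  Q=I-P^{\PET}=\Psi_u\Psi_u^*.
\end{equation}
Multiplying $(I-P_{0,b})H\Psi_s=\Psi_s\Lambda_s$ by $Q$ gives
\begin{equation}\label{eq:QHPs}
  QH\Psi_s=0.
\end{equation}
Proposition~\ref{prop:pet} shows that this choice of $P_s$ has the lowest energy
compatible with the frozen bath. It is Ky Fan's principle~\cite{Fan} on $\Bp$.
The identity used to prove it can be found, for example, in
\cite[Lemma~2.6]{RW}.

\begin{prop}[Projection based embedding]\label{prop:pet}
If $\hat\lambda_{N_s}<\hat\lambda_{N_s+1}$, then $P_s$ is the only minimizer of
$\Tr[H(R+P_{0,b})]$ among projectors $R$ of rank $N_s$ with $P_{0,b}R=0$.
\end{prop}

\begin{proof}
Put $r_j=\hat\psi_j^*R\hat\psi_j$. Since $\Ran R\subset\Bp$, we have
$\sum_jr_j=N_s$ and $\Tr[HR]=\sum_j\hat\lambda_jr_j$. Also
$r_j=\|R\hat\psi_j\|^2$ and $1-r_j=\|(I-R)\hat\psi_j\|^2$. Hence, for
$\hat\lambda_{N_s}<\nu<\hat\lambda_{N_s+1}$,
\[
  \Tr[H(R-P_s)]
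  =\sum_{j\le N_s}(\nu-\hat\lambda_j)(1-r_j)+\sum_{j>N_s}(\hat\lambda_j-\nu)r_j
  =\sum_j|\hat\lambda_j-\nu|\,\|(R-P_s)\hat\psi_j\|^2.
\]
Both $R$ and $P_s$ vanish on $\mathcal{B}_0$, so this is positive unless
$R=P_s$.
\end{proof}

With an empty bath, this is the usual variational principle for the density
matrix of $H$.

\section{Perturbative correction to PET}\label{sec:perturb}

The correction is defined under the following gap condition on the diagonal
entries of $\Lambda_{0,b}$, $\Lambda_s$ and $\Lambda_u$: for some $\mu\in\RR$,
\begin{equation}\label{eq:gap}
  \Lambda_{0,b}<\mu I,\qquad \Lambda_s<\mu I,\qquad \Lambda_u>\mu I.
\end{equation}
This is the setting of \cite[Section~3.2]{LZ}, where the bath and system levels
are taken to be the lowest $N_e$ levels, and a contour separates them from the
others.

\subsection{Consistency}

For the reference problem, the gap condition is automatic and PET is exact.

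\begin{prop}[Consistency]\label{prop:consistent}
If $H=H_0$ and $N_e=N_e^0$, then \eqref{eq:gap} holds and $P_s=P_{0,s}$.
\end{prop}

\begin{proof}
Take $\mu$ inside the gap of $H_0$. The Rayleigh quotient of $H_0$ is less than
$\mu$ on $\Ran P_0$ and greater than $\mu$ on $\Ran(I-P_0)$. In particular
$\Lambda_{0,b}<\mu I$. Since $(I-P_0)H_0P_{0,s}=0$, the operator $H\vert_{\Bp}$
is block diagonal with respect to $\Bp=\Ran P_{0,s}\oplus\Ran(I-P_0)$. The $N_s$
eigenvalues of the first block are below $\mu$, and those of the second block
are above $\mu$.
\end{proof}

\subsection{Perturbation}

Following~\cite{LZ}, we split $H$ into a block diagonal part and a remainder:
\begin{equation}
  A=P_{0,b}H_0P_{0,b}+P_sHP_s+QHQ,\qquad V=H-A.
\end{equation}
The bath, system and unoccupied orbitals form an orthonormal eigenbasis of $A$,
with eigenvalues $\Lambda_{0,b}$, $\Lambda_s$ and $\Lambda_u$. Let $f(x)=1$ for
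$x<\mu$ and $f(x)=0$ for $x\ge\mu$, and define
\begin{equation}
  A_t=A+tV,\qquad P(t)=f(A_t),\qquad t\in\RR.
\end{equation}
By~\eqref{eq:gap}, $P(0)=P^{\PET}$. The first order correction to PET is the
coefficient of $t$ in $P(t)$. Proposition~\ref{prop:main}, which is
\cite[Proposition~7]{LZ}, computes it.

\begin{prop}[First order perturbation]\label{prop:main}
Assume~\eqref{eq:gap}. For each $i=1,\ldots,N_b$, the equations
\begin{equation}\label{eq:stern}
  Q(\lambda_{i;0,b}I-H)Q\,\delta\psi_{i;0,b}=QH\psi_{i;0,b},\qquad
  Q\,\delta\psi_{i;0,b}=\delta\psi_{i;0,b}
\end{equation}
have exactly one solution. If $\delta\Psi_{0,b}$ has these solutions as its
columns, then as $t\to0$,
\begin{equation}\label{eq:expansion}
  P(t)=P^{\PET}+t\,\delta P+\Or(t^2),\qquad
  \delta P=\delta\Psi_{0,b}\Psi_{0,b}^*+\Psi_{0,b}\,\delta\Psi_{0,b}^*.
\end{equation}
\end{prop}

\begin{rem}
By~\eqref{eq:expansion}, the integer $\Tr P(t)$ equals $N_e$ for small $t$, so
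$P(t)$ is then the density matrix of $A_t$. In~\cite{LZ}, the matrices of $A$
and $V$ in the orbital basis are called $H_W^{\PET}$ and $\delta H_W^{\PET}$,
and the correction is introduced as the term linear in $V$ in the Dyson
expansion of the density matrix. That term is the coefficient of $t$ in $P(t)$,
so the two definitions agree.
\end{rem}

\begin{rem}
Since $\Psi_{0,b}^*\delta\Psi_{0,b}=0$, we have $\Tr\,\delta P=0$. If $H=H_0$
and $N_e=N_e^0$, then $Q=I-P_0$ by Proposition~\ref{prop:consistent}. In that
case $QH\Psi_{0,b}=0$, and hence $\delta P=0$.
\end{rem}

\begin{rem}
For the nonlinear Kohn-Sham problem, the correction in \cite[Section~4]{LZ} is
applied once, with the self-consistent PET Hamiltonian held fixed.
Proposition~\ref{prop:main} covers this use, with that matrix as $H$, whenever
\eqref{eq:gap} holds.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{An exact identity.} Let $g:\RR\to\RR$ be bounded, and differentiable at
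each eigenvalue of $A$. For an eigenpair $(\lambda,\psi)$ of $A$, define
$g_\lambda$ by
\[
  g(x)-g(\lambda)=g_\lambda(x)(x-\lambda),\qquad g_\lambda(\lambda)=g'(\lambda).
\]
Substitute $A_t$ for $x$ and apply both sides to $\psi$. Since
$(A_t-\lambda I)\psi=tV\psi$, we get
\begin{equation}\label{eq:identity}
  \bigl(g(A_t)-g(A)\bigr)\psi=t\,g_\lambda(A_t)V\psi.
\end{equation}
The function $g_\lambda$ is bounded: near $\lambda$ because $g'(\lambda)$
exists, and elsewhere because $g$ is bounded. Letting $\psi$ run through an
eigenbasis of $A$, we conclude that
\begin{equation}\label{eq:lip}
  g(A_t)=g(A)+\Or(t).
\end{equation}

\emph{The expansion.} For the step function $f$,
\begin{equation}\label{eq:flambda}
  f_\lambda(x)=
  \begin{cases}
    0, & f(x)=f(\lambda),\\
    -1/|x-\lambda|, & f(x)\ne f(\lambda).
  \end{cases}
\end{equation}
Both $f$ and $f_\lambda$ are bounded, and differentiable except at $\mu$, which
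is not an eigenvalue of $A$. We may therefore take $g=f$ in~\eqref{eq:identity}
and $g=f_\lambda$ in~\eqref{eq:lip}:
\[
  \bigl(P(t)-P^{\PET}\bigr)\psi=t\,f_\lambda(A_t)V\psi
  =t\,f_\lambda(A)V\psi+\Or(t^2).
\]
Thus $P(t)=P^{\PET}+tD+\Or(t^2)$, where $D$ is defined on the orbitals by
$D\psi=f_\lambda(A)V\psi$. The matrix $D$ is Hermitian because every $P(t)$ is.

\emph{The coefficient.} If $\lambda>\mu$, then $Qf_\lambda(A)=0$
by~\eqref{eq:flambda}. Hence $QDQ=0$.

If $\lambda<\mu$, then \eqref{eq:flambda} says that $f_\lambda(A)$ vanishes on
$\Ran P^{\PET}$ and is the inverse of $\lambda I-A$ on $\Ran Q$. Now $AQ=QHQ$,
and $QV\psi=QH\psi$ because $QA\psi=\lambda Q\psi=0$. So $D\psi$ is the unique
vector in $\Ran Q$ such that
\[
  Q(\lambda I-H)Q\,D\psi=QH\psi.
\]
For a bath orbital this is~\eqref{eq:stern}, so $D\Psi_{0,b}=\delta\Psi_{0,b}$.
For a system orbital the right-hand side is zero by~\eqref{eq:QHPs}, so
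$D\Psi_s=0$. Therefore $P^{\PET}DP^{\PET}=0$ and
$QDP^{\PET}=\delta\Psi_{0,b}\Psi_{0,b}^*$. Together with $QDQ=0$ and $D=D^*$,
this gives $D=\delta P$.
\end{proof}

\subsection{Comparison with the earlier proofs}

The proof in~\cite{LZ} represents the projector by a Cauchy integral and expands
the resolvent with the Dyson equation. It then evaluates residues in three
situations: two distinct enclosed poles, a double pole, and a single enclosed
pole. Finally, it rotates back to the original basis and rewrites the sum over
unoccupied states as~\eqref{eq:stern}. Here \eqref{eq:identity} replaces the
integral and the Dyson equation, and the scalar formula~\eqref{eq:flambda}
replaces all the residues. Repeated eigenvalues need no separate treatment.
Equation~\eqref{eq:stern} appears directly, along with the meaning of its
solution: $\delta\psi_{i;0,b}$ is the derivative of $P(t)\psi_{i;0,b}$ at $t=0$.

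The other two standard arguments are short once a differentiation theorem is
granted. McWeeny's calculation determines the coefficient of $t$ from two matrix
equations, but the existence of the expansion must be established separately.
Quoting the Daleckii-Krein theorem moves the work into that theorem, which is
usually proved for polynomials first and then extended by approximation. The
proof above needs no such input, and it does not even use the continuity of
eigenvalues. The existence of the expansion and the value of its coefficient
both come from~\eqref{eq:identity}.

\section{Conclusion}\label{sec:conclusion}

Under the gap condition~\eqref{eq:gap}, the first order correction to PET
follows from one scalar factorization, used twice. The structure of PET enters
only through the relations $AQ=QHQ$ and $QH\Psi_s=0$, and the second of these is
the reason why only the bath is corrected.

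As in~\cite{LZ}, the result identifies the first order term in $V$. It does not
assert that $P^{\PET}+\delta P$ is accurate to second order in $H-H_0$. For
localized bath orbitals, the block $P_sHP_{0,b}$ of $V$ need not be small even
when $H=H_0$; see \cite[Section~3.3]{LZ}.

\end{document}
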